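# The hidden convexity of the Gaussian copula likelihood with pseudo-observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the rank-based Gaussian copula loss as a function of the off-diagonal entries of the inverse correlation matrix. With $n$ observations, it is strictly convex for every sample, provided that the dimension does not exceed an explicit number $q_n\sim n^2/(2\ln^2n)$. This threshold is sharp up to an additive constant, both for convexity and for the uniqueness of LASSO stationary points. With known margins, convexity fails almost surely from dimension three on. We deduce that, for $n\geq45$, the canonical maximum likelihood estimator is the only root of the likelihood equations whenever it exists, and we give a globally convergent algorithm. For sparse models, uniqueness and finite sample error bounds extend to exponentially large dimensions, without side constraints.

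**Keywords** Gaussian copula · Hidden convexity · Pseudo-observations · Sparse precision matrix · Unimodality

## 1 Introduction

A Gaussian copula in dimension $q$ is commonly fitted by canonical maximum likelihood (CML, Genest et al. 1995). The data are replaced by normal scores, and the Gaussian likelihood is maximized over correlation matrices $\Sigma$. For fixed $q$, this estimator is semi-parametrically efficient (Segers et al. 2014). However, the unit diagonal constraint destroys the usual closed-form solution, and the criterion is not concave in $\Sigma$ in general. It is therefore unclear whether a numerical solution of the likelihood equations is the estimator.

Let $\Sigma_n$ be the second moment matrix of the scores. Zwiernik et al. (2017) showed that the Gaussian log-likelihood is concave on $\{\Sigma\prec2\Sigma_n\}$, and that this region contains the maximizer with high probability for large Gaussian samples. Améndola and Zwiernik (2021) analysed the bivariate and equicorrelation models, and exhibited fifteen positive definite critical points in dimension three. Hernández et al. (2014) proposed a fast algorithm for the CML estimator and left its convergence unproved.

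Poignard and Fermanian (2022) extended the restricted strong convexity theory of Loh and Wainwright (2015) to pseudo-observations. For the Gaussian copula likelihood, they work inside $\{\lambda_{\min}(2\Sigma_n-\Sigma)\geq a\}$, a set that is empty when $q\geq n$, and obtain the curvature constant $a/(2q^3)$. At the end of their Sect. 3.1, they consider penalizing $\Sigma^{-1}$ instead of $\Sigma$. They set this idea aside because the inverses of correlation matrices do not form a convex set.

We ask whether this discarded program is really non-convex, and whether pseudo-observations make it better or worse. They make it better. In the off-diagonal entries of $\Sigma^{-1}$, the Hessian of the loss depends on the data only through the diagonal of $\Sigma_n$. With ranks, this diagonal is a known constant $c_n<1$. We prove that the loss is then globally convex whenever

$$q\leq q_n:=\frac{2c_n^2}{(1-c_n)^2}\sim\frac{n^2}{2\ln^2n},$$

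and that it is not convex when $q>q_n+1$. These statements are deterministic. They require neither independent observations nor a correctly specified copula. To our knowledge, uniqueness of the stationary point for every sample of ranks could previously be deduced only for $q=2$.

Section 2 establishes the threshold for an arbitrary matrix with constant diagonal. Section 3 applies it to pseudo-observations, to computation and to sparse estimation. The longer proofs are in the Appendix.

## 2 The Gaussian loss over inverse correlation matrices

### 2.1 The optimization program

Let $q\geq2$. We denote by $\mathcal C_q$ the set of positive definite correlation matrices, and by $\mathcal H_q$ the space of symmetric matrices with zero diagonal. For symmetric matrices, $\langle M,N\rangle=\operatorname{tr}(MN)$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_s$ is the spectral norm, and $\circ$ is the entrywise product.

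The map that sends $\Sigma$ to the off-diagonal part $\theta$ of $\Sigma^{-1}$ is a real analytic diffeomorphism from $\mathcal C_q$ onto the whole of $\mathcal H_q$. This is a case of the mixed parametrization of Barndorff-Nielsen (1978): see Zwiernik (2025, Corollary 5.8) and Archakov and Hansen (2026, Theorem 1). We write $\Sigma_\theta$ for the inverse map and $K_\theta=\Sigma_\theta^{-1}$, and drop the index when no confusion can arise.

For a positive semi-definite matrix $S$, define

$$\mathbb G(\theta,S)=-\ln|K_\theta|+\operatorname{tr}(SK_\theta),\qquad \mathbb H(\theta)=\mathbb G(\theta,I).$$

We consider the program

$$\min_{\theta\in\mathcal H_q}\ \{\mathbb G(\theta,S)+\boldsymbol p(\theta)\}.\tag{1}$$

**Assumption 1** The penalty $\boldsymbol p:\mathcal H_q\to[0,\infty]$ is convex, lower semi-continuous and not identically infinite.

This covers $\boldsymbol p=0$, the LASSO $\lambda\|\theta\|_1$, and the indicator of any prescribed conditional independence graph. A point $\theta$ is *stationary* if $-\nabla\mathbb G(\theta,S)\in\partial\boldsymbol p(\theta)$.

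The criterion is coercive, so that a minimizer exists, in two cases. The first is $S\succ0$. The second is the LASSO with $\lambda>0$. Indeed, $\operatorname{tr}K=q-\langle\Sigma,\theta\rangle\leq q+\|\theta\|_1$, and hence $\mathbb G(\theta,S)\geq-q\ln(1+\|\theta\|_1/q)$.

### 2.2 Derivatives of the loss

The matrix $\Sigma\circ\Sigma$ is positive definite by Schur's product theorem. For $b\in\mathbb R^q$, set

$$D_b=\operatorname{Diag}\big((\Sigma\circ\Sigma)^{-1}b\big),\qquad A_b=\Sigma^{1/2}D_b\Sigma^{1/2},$$

so that $\operatorname{diag}(\Sigma D_b\Sigma)=b$. When $b=\mathbf 1$, we write $D$ and $A$. Let $\mathcal T$ be the space of symmetric matrices $X$ with $\operatorname{diag}(\Sigma^{1/2}X\Sigma^{1/2})=0$. The definitions give

$$\operatorname{tr}(A^2)=\operatorname{tr}D=\operatorname{tr}A,\qquad \operatorname{tr}(AX)=0\quad\text{for }X\in\mathcal T.\tag{2}$$

**Lemma 1** *Let $b=\mathbf 1-\operatorname{diag}S$. For $\Delta\in\mathcal H_q$, let $\dot K$ be the derivative of $K_{\theta+t\Delta}$ at $t=0$, and let $X=\Sigma^{1/2}\dot K\Sigma^{1/2}$. Then $\Delta\mapsto X$ is a linear bijection onto $\mathcal T$, and*

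$$\nabla\mathbb G(\theta,S)=S-\Sigma+\Sigma D_b\Sigma,\tag{3}$$

$$\nabla^2\mathbb G(\theta,S)[\Delta,\Delta]=\|X\|_2^2-2\operatorname{tr}(A_bX^2).\tag{4}$$

**Proof** The matrices $\dot K-\Delta$ and $\ddot K$ are diagonal. Differentiating $\operatorname{diag}(K^{-1})=\mathbf 1$ twice gives

$$\operatorname{diag}(\Sigma\dot K\Sigma)=0,\qquad \operatorname{diag}(\Sigma\ddot K\Sigma)=2\operatorname{diag}(\Sigma^{1/2}X^2\Sigma^{1/2}).$$

Thus $X\in\mathcal T$. The map $\Delta\mapsto X$ is injective, because $\Delta$ is the off-diagonal part of $\Sigma^{-1/2}X\Sigma^{-1/2}$, and the two spaces have the same dimension.

The first derivative of the loss is $\langle S-\Sigma,\dot K\rangle=\langle S-\Sigma+\Sigma D_b\Sigma,\dot K\rangle$. The matrix in (3) has zero diagonal, so $\dot K$ may be replaced by $\Delta$. The second derivative is $\|X\|_2^2+\langle S-\Sigma,\ddot K\rangle$. Since $\ddot K$ is diagonal,

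$$\langle S-\Sigma,\ddot K\rangle=-\langle\Sigma D_b\Sigma,\ddot K\rangle=-\langle D_b,\Sigma\ddot K\Sigma\rangle=-2\operatorname{tr}(A_bX^2).\qquad\square$$

In particular, $\nabla\mathbb H(\theta)=I-\Sigma$, and $\nabla^2\mathbb H(\theta)[\Delta,\Delta]=\|X\|_2^2$ is positive definite.

One family of directions will be used repeatedly. If $\Sigma$ is block diagonal, so is $A_b$. Take unit vectors $u_1,u_2$ supported on two different blocks. Then $X=\pm(u_1u_2'+u_2u_1')$ belongs to $\mathcal T$. It corresponds to $\Delta=\Sigma^{-1/2}X\Sigma^{-1/2}$, and

$$\nabla^2\mathbb G(\theta,S)[\Delta,\Delta]=2\,(1-u_1'A_bu_1-u_2'A_bu_2).\tag{5}$$

### 2.3 The convexity threshold

**Assumption 2** The matrix $S$ is positive semi-definite, and all its diagonal entries equal $c=1-\epsilon\in(0,1)$.

Define

$$q(c)=\frac{2c^2}{\epsilon^2},\qquad \gamma=c-\epsilon\sqrt{q/2},\qquad \Gamma=c+\epsilon\sqrt q .$$

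Note that $\gamma\geq0$ if and only if $q\leq q(c)$.

**Theorem 1** *Under Assumption 2, for every $\theta\in\mathcal H_q$,*

$$\gamma\,\nabla^2\mathbb H(\theta)\preceq\nabla^2\mathbb G(\theta,S)\preceq\Gamma\,\nabla^2\mathbb H(\theta).\tag{6}$$

*For even $q$, the constant $\gamma$ is the largest possible. If $q\leq q(c)$, then $\mathbb G(\cdot,S)$ is strictly convex. In that case, under Assumption 1, program (1) has at most one stationary point, and such a point is its global minimizer.*

The proof is in Appendix A.1. The next result shows that the threshold belongs to the likelihood itself: no other choice of coordinates can improve it.

**Theorem 2** *Let $c\in(0,1)$, $m=\lfloor q(c)/2\rfloor+1$ and $q\geq2m$.*

*(i) The loss $\mathbb G(\cdot,S)$ is non-convex for every $S$ satisfying Assumption 2.*

*(ii) There is a positive definite $S$ satisfying Assumption 2 for which the loss has at least $2^{\lfloor q/(2m)\rfloor}$ global minimizers.*

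The proof is in Appendix A.2. For a given $c$, the two theorems cover every dimension except possibly the odd value $2m-1$. For even $q$, the maximum likelihood correlation matrix is thus unique for every $S\succ0$ with diagonal $c$ if and only if

$$c\geq\frac{\sqrt q}{\sqrt q+\sqrt2}.$$

For $q=2$, we recover the value $1/2$ of Améndola and Zwiernik (2021, Theorem 3.1).

### 2.4 Discussion

Convexity needs the diagonal of $S$ to be exactly constant. Being close to $\mathbf 1$ is not enough.

**Proposition 1** *If $q\geq3$ and the diagonal of $S$ is not constant, then $\mathbb G(\cdot,S)$ is not convex.*

**Proof** Assume $b_1\neq b_2$. Take $\Sigma=E\oplus I_{q-2}$, where $E$ is the bivariate correlation matrix with coefficient $\rho$. Let $N$ be the first block of $A_b$. Its trace $(b_1+b_2)/(1+\rho^2)$ is bounded. The columns $v_1,v_2$ of $E^{1/2}$ are unit vectors, and

$$|b_1-b_2|=|v_1'Nv_1-v_2'Nv_2|\leq2\|N\|_s\sqrt{2-2\rho}.$$

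Hence $\lambda_{\max}(N)\to\infty$ as $\rho\to1$. In (5), take a leading eigenvector of $N$ and the third coordinate vector. The result, $2(1-\lambda_{\max}(N)-b_3)$, is eventually negative. $\square$

Suppose that the margins are known and that the sample has a density. The diagonal entries of the second moment matrix are then almost surely distinct. So the loss is almost surely non-convex for every $n$ and every $q\geq3$. The convexity obtained below is a consequence of estimating the margins.

**Remark 1** When $c=1$, the loss is $\mathbb H$ plus a linear function. Program (1) with the LASSO is then the correlation-based graphical LASSO of Rothman et al. (2008). Replacing $S$ by $S/c$ leads to this case, but changes the estimator. Indeed, by (3), $\Sigma=S/c$ solves the unpenalized likelihood equations only if $\Sigma=\Sigma D\Sigma$, that is, only if $S$ is diagonal.

## 3 Application to pseudo-observations

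### 3.1 The canonical maximum likelihood criterion

Consider $n\geq2$ observations in $\mathbb R^q$, with ties broken in any way. Let $R_{ik}$ be the rank of observation $i$ in coordinate $k$. Set

$$\xi_i=\Phi^{-1}\Big(\frac i{n+1}\Big),\qquad \boldsymbol x_i=(\xi_{R_{i1}},\ldots,\xi_{R_{iq}})',\qquad \Sigma_n=\frac1n\sum_{i=1}^n\boldsymbol x_i\boldsymbol x_i'.$$

Up to an additive constant, $\mathbb G_n(\theta):=\mathbb G(\theta,\Sigma_n)$ is $-2/n$ times the pseudo-log-likelihood. Each column of ranks is a permutation of $1,\ldots,n$. Therefore all diagonal entries of $\Sigma_n$ equal $c_n=n^{-1}\sum_i\xi_i^2$. Write $\epsilon_n=1-c_n$ and $q_n=q(c_n)$.

**Lemma 2** *We have $\xi_n^2\leq n\epsilon_n\leq\xi_n^2+3\leq2\ln\{(n+1)/2\}+3$. Consequently, $\epsilon_n\sim2\ln n/n$ and $q_n\sim n^2/(2\ln^2n)$. Moreover, $q_n>n-1$ for all $n\geq45$.*

For instance, the lemma gives $q_{100}>230$ and $q_{1000}>12{,}000$.

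**Theorem 3**

*(i) If $q\leq q_n$, then $\mathbb G_n$ is strictly convex for every sample. For every $\lambda>0$, the criterion $\mathbb G_n+\lambda\|\cdot\|_1$ has exactly one stationary point.*

*(ii) If $q>q_n+1$, then $\mathbb G_n$ is non-convex for every sample.*

*(iii) For all sufficiently large $n$, there are a dimension $q\leq q_n+4$, a sample without ties and a number $\lambda>0$ for which $\mathbb G_n+\lambda\|\cdot\|_1$ has at least two stationary points.*

Lemma 2 and Theorem 3 are proved in Appendix A.3. For large $n$, the first dimension at which the LASSO can have several stationary points therefore lies in $(q_n,q_n+4]$. Without a penalty, the threshold is never reached.

**Corollary 1** *Let $n\geq45$. For every $q$ and every sample, the CML estimator exists if and only if $\Sigma_n$ is nonsingular. It is then the only solution of the likelihood equations in $\mathcal C_q$.*

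**Proof** If $\Sigma_n$ is singular, the loss tends to $-\infty$ along $\Sigma=(1-t)\Sigma_n/c_n+tI$ as $t\downarrow0$. Otherwise, a minimizer exists. Since $\sum_i\boldsymbol x_i=0$, we then have $q\leq n-1<q_n$, and Theorem 1 applies. Critical points are preserved by the diffeomorphism $\Sigma\mapsto\theta$. $\square$

**Remark 2** We have not optimized the number 45, but some lower bound on $n$ is needed. For $n=4$, the rank columns $(1,2,3,4)$ and $(2,4,1,3)$ give $\Sigma_n=c_4I_2$, with $c_4\approx0.386$. The pseudo-likelihood then has the two maximizers $\pm\sqrt{1-2c_4}$.

### 3.2 Computation

Let $B(\theta,\eta)=\operatorname{tr}(\Sigma_\eta K_\theta)-\ln|\Sigma_\eta K_\theta|-q$ be the Burg divergence. It is also the Bregman divergence of $\mathbb H$. Starting from any $\theta^{(0)}$, consider the iteration

$$\begin{aligned}
R^{(t)}&=\Gamma^{-1}\big\{S+\epsilon\,\Sigma^{(t)}D^{(t)}\Sigma^{(t)}+(\Gamma-1)\Sigma^{(t)}\big\},\\
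K^{(t+1)}&=\underset{K\succ0}{\arg\min}\ \big\{-\ln|K|+\operatorname{tr}(R^{(t)}K)+\boldsymbol p(\operatorname{off}K)/\Gamma\big\}.
\end{aligned}\tag{7}$$

Here $\operatorname{off}K$ is the off-diagonal part of $K$, $\theta^{(t+1)}=\operatorname{off}K^{(t+1)}$, and $\Sigma^{(t)},D^{(t)}$ are evaluated at $\theta^{(t)}$. No diagonal constraint is imposed in (7). For the LASSO, each step is an ordinary graphical LASSO. Without a penalty, it is the explicit update $\Sigma^{(t+1)}=R^{(t)}$.

**Proposition 2** *Suppose that Assumptions 1 and 2 hold, that $q<q(c)$, and that (1) has a minimizer $\hat\theta$. Then (7) is well defined, and*

$$B(\hat\theta,\theta^{(t)})\leq(1-\gamma/\Gamma)^t\,B(\hat\theta,\theta^{(0)}).$$

Given (6), the argument is the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018).

**Proof** Write $\mathbb G$ for $\mathbb G(\cdot,S)$ and $g=\nabla\mathbb G(\theta^{(t)})$. By (3), $R^{(t)}=\Sigma^{(t)}+g/\Gamma$ has unit diagonal. By (2), $\|2A-I\|_2^2=q$. Hence $(\Gamma-1)I+\epsilon A\succeq\epsilon(\sqrt q-1)I/2$, and $R^{(t)}\succ0$.

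Thus $K^{(t+1)}$ exists and is unique. The first-order conditions for its diagonal entries show that its inverse has unit diagonal. It follows that $\theta^{(t+1)}$ minimizes $\langle g,\theta\rangle+\boldsymbol p(\theta)+\Gamma B(\theta,\theta^{(t)})$.

Let $\Psi=\mathbb G+\boldsymbol p$. We use in turn the upper bound in (6), the optimality condition for $\theta^{(t+1)}$, and the lower bound in (6):

$$\begin{aligned}
\Psi(\theta^{(t+1)})&\leq\mathbb G(\theta^{(t)})+\langle g,\theta^{(t+1)}-\theta^{(t)}\rangle+\boldsymbol p(\theta^{(t+1)})+\Gamma B(\theta^{(t+1)},\theta^{(t)})\\
&\leq\mathbb G(\theta^{(t)})+\langle g,\hat\theta-\theta^{(t)}\rangle+\boldsymbol p(\hat\theta)+\Gamma B(\hat\theta,\theta^{(t)})-\Gamma B(\hat\theta,\theta^{(t+1)})\\
&\leq\Psi(\hat\theta)+(\Gamma-\gamma)B(\hat\theta,\theta^{(t)})-\Gamma B(\hat\theta,\theta^{(t+1)}).
\end{aligned}$$

Since $\Psi(\hat\theta)\leq\Psi(\theta^{(t+1)})$, the result follows. $\square$

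With pseudo-observations, the contraction factor is $O(\sqrt q\ln n/n)$, whatever the conditioning of $\Sigma_n$. For $n=1000$ and $q=100$, it is below $0.2$ for every sample.

### 3.3 Finite sample consistency results

Let $\Sigma_0\in\mathcal C_q$ have inverse $K_0$ and parameter $\theta_0$. Set $L=\|K_0\|_s\geq1$ and $\psi(x)=x+x^{-1}-2$. For $\Delta=\theta-\theta_0$, define

$$J=\langle\Sigma_0-\Sigma,\Delta\rangle=\langle\Sigma_0-\Sigma,K-K_0\rangle=\sum_i\psi(\eta_i),$$

where the $\eta_i$ are the eigenvalues of $\Sigma_0^{1/2}K\Sigma_0^{1/2}$. Since $(\eta_i-1)^2=\eta_i\psi(\eta_i)$ and $\eta_i\leq J+2$,

$$\|\Delta\|_2\leq\|K-K_0\|_2\leq L\sqrt{J(J+2)}.\tag{8}$$

**Corollary 2** *Under Assumption 2, if $q<q(c)$, then for every $\Delta\in\mathcal H_q$,*

$$\langle\nabla\mathbb G(\theta_0+\Delta,S)-\nabla\mathbb G(\theta_0,S),\Delta\rangle\geq\frac{\gamma}{3L^2}\min\{\|\Delta\|_2^2,\|\Delta\|_2\}.$$

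**Proof** Integrating (6) shows that the left side is at least $\gamma J$. With $y=\|\Delta\|_2/L$, inequality (8) gives $J\geq\sqrt{1+y^2}-1\geq y^2/(2+y)$. Finally, $2+y\leq3\max\{1,\|\Delta\|_2\}$. $\square$

This is the restricted strong convexity condition used by Poignard and Fermanian (2022, Theorem 1) for the SCAD and MCP penalties. In the present coordinates it holds for every sample, on the whole parameter space, and with zero tolerance terms. When $q\leq q_n/4$, the constant is at least $c_n/(6L^2)$.

Beyond $q_n$, uniqueness can no longer hold for all samples. It does hold for the samples that a sparse model typically produces.

**Theorem 4** *Let Assumption 2 hold, with $q$ arbitrary. Suppose that $\theta_0$ has at most $k_0$ nonzero entries, with $k_0\geq1$, and that*

$$\max\big\{2\|S-\Sigma_0\|_\infty,\sqrt{40\,\epsilon}\big\}\leq\lambda\leq\frac1{4L\sqrt{k_0}}.\tag{9}$$

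*Then $\mathbb G(\cdot,S)+\lambda\|\cdot\|_1$ has exactly one stationary point $\hat\theta$ in $\mathcal H_q$. It satisfies*

$$\|K_{\hat\theta}-K_0\|_2\leq7L^2\lambda\sqrt{k_0},\qquad\|\hat\theta-\theta_0\|_1\leq50L^2\lambda k_0.$$

The proof is in Appendix A.4. To check (9), suppose that the data are i.i.d., with continuous margins and Gaussian copula $\Sigma_0$. Zhao (2026, Corollary 2.8) proved that there is a universal constant $C$ such that, for $n\geq3$ and $t\geq0$,

$$\mathbb P\Big(\|\Sigma_n/c_n-\Sigma_0\|_\infty\leq C\sqrt{(\ln q+t)/n}\Big)\geq1-Ce^{-t}.$$

Moreover, $\|\Sigma_n-\Sigma_n/c_n\|_\infty\leq\epsilon_n$, and Lemma 2 bounds $\epsilon_n$. Take $t=\ln(nq)$ and $\lambda=C_1\sqrt{\ln(nq)/n}$, with $C_1$ a large universal constant. If $n\geq16C_1^2L^2k_0\ln(nq)$, then (9) holds with probability at least $1-C/(nq)$.

The resulting rate $\sqrt{k_0\ln(nq)/n}$ is the familiar one for convex estimators (Rothman et al. 2008; Zhao 2026). The contribution of Theorem 4 is that the exact penalized pseudo-likelihood has a single stationary point and attains this rate. No $\ell_1$ or spectral constraint is needed, even in dimensions where the loss is non-convex for every sample.

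## Appendix: Proofs

### A.1 Proof of Theorem 1

The first identity in (2) gives $2A\preceq(1+\sqrt q)I$. The orthogonality relation in (2) allows us to replace $q$ by $q/2$, through the following inequality.

**Lemma 3** *If $a,x\in\mathbb R^q$ satisfy $\sum a_i^2\leq\sum a_i$ and $\sum a_ix_i=0$, then*

$$2\sum a_ix_i^2\leq\big(1+\sqrt{q/2}\big)\sum x_i^2.$$

**Proof** Set $s=\sqrt{q/2}$ and write $2a_i=1+s\beta_i$. Then $\sum\beta_i^2\leq2$, and we must show that $\sum(\beta_i-1)x_i^2\leq0$. This is clear unless some $\beta_i$ exceeds one. Suppose that $\beta_1=u\in(1,\sqrt2]$, and put $v=\sqrt{2-u^2}<1$. Then $\sum_{i\geq2}\beta_i^2\leq v^2$.

By orthogonality and the Cauchy–Schwarz inequality,

$$(1+su)^2x_1^2\leq\Big(\sum_{i\geq2}\frac{(1+s\beta_i)^2}{1-\beta_i}\Big)\sum_{i\geq2}(1-\beta_i)x_i^2.$$

It suffices to show that the first factor on the right is at most $(1+su)^2/(u-1)$. Equivalently, we need $Q\leq0$, where

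$$Q=\sum_{i=1}^q\frac{(1+s\beta_i)^2}{1-\beta_i}=2s^2+(2s+1)\sum_{i=1}^q\beta_i+(1+s)^2\sum_{i=1}^q\frac{\beta_i^2}{1-\beta_i}.$$

We have $\sum\beta_i\leq u+\sqrt q\,v\leq\sqrt2(1+s)$. Since $u^2-1=1-v^2=(u^2-v^2)/2$,

$$-\sum_{i=1}^q\frac{\beta_i^2}{1-\beta_i}\geq\frac{u^2}{u-1}-\frac{v^2}{1-v}=2+\frac{2(u^3-v^3)}{u^2-v^2}=2+(u+v)+\frac2{u+v}\geq2+2\sqrt2.$$

Therefore $Q\leq2s^2+\sqrt2(2s+1)(1+s)-(2+2\sqrt2)(1+s)^2<0$. $\square$

*The bounds (6).* Under Assumption 2, $A_b=\epsilon A$. Let $X\in\mathcal T$ have eigenvalues $x_i$. Let $a_i$ be the diagonal entries of $A$ in a corresponding orthonormal eigenbasis. By (2), $\sum a_i^2\leq\operatorname{tr}(A^2)=\sum a_i$ and $\sum a_ix_i=0$. Lemma 3 and the identity $\|2A-I\|_2^2=q$ give

$$(1-\sqrt q)\|X\|_2^2\leq2\operatorname{tr}(AX^2)\leq\big(1+\sqrt{q/2}\big)\|X\|_2^2.$$

Inserting these bounds in (4) yields (6).

*Strict convexity.* If $\gamma\geq0$, the loss is convex. Suppose that it is affine on a nontrivial segment. By analyticity, it is then affine on a whole line. The same holds for $\mathbb G(\cdot,cI)$, which differs from it by a linear function. This is impossible, because $\mathbb G(\cdot,cI)$ is coercive. The statement about stationary points follows.

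*Optimality of $\gamma$.* Let $E_\rho$ be the $m\times m$ equicorrelation matrix with coefficient $\rho\in(0,1)$. For this matrix, $D=d(\rho)I$ and $A=d(\rho)E_\rho$, where $d(\rho)=\{1+(m-1)\rho^2\}^{-1}$. The largest eigenvalue of $A$ is $a(\rho)=d(\rho)\{1+(m-1)\rho\}$, with a constant eigenvector. Setting $\rho_m=1/(1+\sqrt m)$ and expanding the square, we find

$$2a(\rho)=1+\sqrt m-(\sqrt m-1)\,d(\rho)\,(1-\rho/\rho_m)^2.\tag{10}$$

Suppose that $\Sigma$ is block diagonal and that two of its blocks equal $E_\rho$. Take their normalized indicator vectors in (5). Then $\|X\|_2^2=2$ and

$$\nabla^2\mathbb G(\theta,S)[\Delta,\Delta]=2\{1-2\epsilon a(\rho)\}.\tag{11}$$

For $q=2m$ and $\rho=\rho_m$, the right side equals $2\gamma$. $\square$

### A.2 Proof of Theorem 2

The number $m$ is the smallest positive integer with $\epsilon(1+\sqrt m)>1$. Let $E=E_{\rho_m}$. By (10) and (11), the Hessian has a negative direction at $E\oplus E\oplus I_{q-2m}$. This proves (i).

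For (ii), minimality gives $\epsilon(1+\sqrt{m-1})\leq1$. Hence $2\epsilon a(\rho_m)=\epsilon(1+\sqrt m)\leq1+\epsilon<2$. The matrix

$$S_m=E-\epsilon\,d(\rho_m)E^2$$

is therefore positive definite, and its diagonal entries equal $c$. By (3), $E$ is stationary for the $m$-dimensional loss with data $S_m$. It is the unique minimizer of that loss. This is trivial if $m=1$. Otherwise it follows from Theorem 1, since $m\leq2(m-1)\leq q(c)$.

Let $\ell=\lfloor q/(2m)\rfloor$. Take $S$ block diagonal, with $2\ell$ copies of $S_m$ followed by $q-2\ell m$ scalar blocks equal to $c$. Let $\hat\Sigma$ be a global minimizer. Form a graph whose vertices are the diagonal blocks of $S$, and join two vertices when the corresponding off-diagonal block of $\hat\Sigma$ is nonzero. The loss at $\hat\Sigma$ splits over the connected components, and each part of $\hat\Sigma$ must minimize its own term.

If one of the first $2\ell$ vertices is isolated, the corresponding block of $\hat\Sigma$ equals $E$. At most one of them can be isolated, since $E\oplus E$ has a direction of negative curvature and so is not a minimizer. At least $2\ell-1$ vertices thus lie in components of size two or more. The number $h$ of vertices minus components is then at least $(2\ell-1)/2$, hence at least $\ell$.

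Changing the signs of whole blocks of variables preserves $S$, and so maps minimizers to minimizers. Such a change fixes $\hat\Sigma$ exactly when the signs are constant on each component. The orbit of $\hat\Sigma$ therefore has $2^h\geq2^\ell$ elements. $\square$

### A.3 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2** Let $\varphi$ be the standard normal density, $N=n+1$ and $z=\xi_n$. The function $u\mapsto\Phi^{-1}(u)^2$ is convex, because $x/\varphi(x)$ is increasing. We use the Mills inequalities

$$x^2\{1-\Phi(x)\}\leq x\varphi(x)\leq(1+x^2)\{1-\Phi(x)\},\qquad x>0.$$

The trapezoidal rule gives

$$nc_n\geq z^2+N\int_{-z}^zx^2\varphi(x)\,dx=z^2+N-2-2Nz\varphi(z)\geq n-3-z^2.$$

Define $y>z$ by $1-\Phi(y)=1/(2N)$. The midpoint rule gives

$$nc_n\leq N\int_{-y}^yx^2\varphi(x)\,dx=n-2Ny\varphi(y)\leq n-z^2.$$

The bound $1-\Phi(z)\leq e^{-z^2/2}/2$ yields $z^2\leq2\ln(N/2)$. The asymptotic statements follow from $z^2\sim2\ln n$.

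The inequality $q_n>n-1$ means that $\epsilon_n\{1+\sqrt{(n-1)/2}\}<1$. For $45\leq n\leq69$, we have $z<2.2$, because $1-\Phi(2.2)<0.014<1/70$. The resulting bound $7.84\{1+\sqrt{(n-1)/2}\}/n$ decreases with $n$ and is below $0.992$ at $n=45$. For $n\geq70$, we use the bound

$$n^{-1}\big[3+2\ln\{(n+1)/2\}\big]\big[1+\sqrt{(n-1)/2}\big].$$

It is below $0.996$ at $n=70$. Its logarithmic derivative is at most $\{5(n+1)\}^{-1}+\{2(n-1)\}^{-1}-n^{-1}<0$. $\square$

**Proof of Theorem 3** Parts (i) and (ii) follow from Theorems 1 and 2, together with the existence statement of Sect. 2.1. For (iii), we construct ranks that make a point of negative curvature stationary. Write $c=c_n$, $\epsilon=\epsilon_n$ and $r=c/\epsilon$. Let $m=\lfloor r^2\rfloor+2$ and $q=2m\leq q_n+4$. Then $\epsilon\sqrt m\to1$ and $\rho_m\sim\epsilon$. For large $n$,

$$\epsilon(1+\sqrt m)=1+\epsilon\,\frac{m-r^2}{\sqrt m+r}\geq1+\frac{\epsilon^2}3.\tag{12}$$

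The off-diagonal entries of $E_\rho-\epsilon d(\rho)E_\rho^2$ all equal

$$f(\rho)=\rho-\epsilon+\epsilon\,d(\rho)(1-\rho)^2,\qquad\text{with}\quad f'(\rho)=1-2\epsilon\,a(\rho)d(\rho)(1-\rho).$$

On $[\rho_m/2,2\rho_m]$, we have $2\epsilon a(\rho)\leq1+o(1)$ and $d(\rho)\leq4/5+o(1)$. So $f'\geq1/6$ there for large $n$. Moreover, $f(\rho_m)\sim\epsilon/2$. Thus $\tau:=\sqrt{nf(\rho_m)}\sim\sqrt{\ln n}$.

The interval $[\tau-1,\tau]$ has normal probability at least $\varphi(\tau)=n^{-1/2+o(1)}$, so it contains a score $\xi_i$. The scores have spacing $O(1/n)$ on every fixed compact interval. Hence some score $\xi_j$ lies within $O(1/n)$ of $\xi_i-\tau\in[-1,0]$. It follows that

$$\delta:=\frac{(\xi_i-\xi_j)^2}n=f(\rho_m)+O\big(\sqrt{\ln n}/n^2\big)=f(\rho_m)+o(\epsilon^2).$$

There is therefore $\rho=\rho_m+o(\epsilon^2)$ with $f(\rho)=\delta$. Since $1-\rho/\rho_m=o(\epsilon)$, relations (10) and (12) give $2\epsilon a(\rho)>1$ for large $n$.

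Give the first $m$ coordinates the ranks $(1,\ldots,n)$. Give the last $m$ coordinates the same ranks with $i$ and $j$ exchanged. The entries of $\Sigma_n$ equal $c$ within each group and $c-\delta$ between the groups. Set $\lambda=c-\delta>0$, and let $\theta$ be the parameter of $E_\rho\oplus E_\rho$.

By (3), every off-diagonal entry of $\nabla\mathbb G_n(\theta)$ equals $\lambda$. Every entry of $\theta$ is nonpositive. Hence $\theta$ is stationary for the LASSO criterion.

Choose the sign of the direction $\Delta$ in (11) so that its entries are nonpositive. Along $\theta+t\Delta$, $t\geq0$, the penalty is affine. At $t=0$, the criterion has zero first derivative and negative second derivative. So $\theta$ is not a minimizer, and a global minimizer provides a second stationary point. $\square$

### A.4 Proof of Theorem 4

A minimizer exists by Sect. 2.1. Let $\theta$ be any stationary point, with associated matrices $\Sigma$, $K$, $A$ and $D=\operatorname{Diag}(d_j)$. Write $\Delta=\theta-\theta_0$, and let $\mathcal A$ be the support of $\theta_0$. By (3),

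$$M:=S+\lambda Z=\Sigma-\epsilon\Sigma D\Sigma\tag{13}$$

for some $Z\in\mathcal H_q$ with $\|Z\|_\infty\leq1$ and $Z_{jk}\theta_{jk}=|\theta_{jk}|$. Condition (9) gives $\lambda\leq1/4$, $\epsilon\leq\lambda^2/40$ and $\|M\|_\infty\leq2$.

Let $V$ and $V_0$ index the nonzero rows of $\theta$ and $\theta_0$. Then $|V_0|\leq k_0$, $\Sigma=\Sigma_{VV}\oplus I$ and $K_0=(K_0)_{V_0V_0}\oplus I$.

*Step 1: each spurious row has $\ell_1$ norm at least $\lambda/6$.* Take $j\in V\setminus V_0$ and $k$ with $\theta_{jk}\neq0$. Put $w=\sum_l|\theta_{jl}|$ and suppose that $w<\lambda/6$. Since $K_{jj}\geq1$, the identity $K\Sigma=I$ gives $K_{jj}\leq1+w$ and $|\Sigma_{jk}|\leq w$.

By (13), $KM=I-\epsilon D\Sigma$. The $(j,j)$ entry gives $|\epsilon d_j|\leq\epsilon+3w\leq1$. The $(j,k)$ entry then gives

$$|M_{jk}|\leq K_{jj}|M_{jk}|\leq2w+|\epsilon d_j\Sigma_{jk}|\leq3w<\lambda/2.$$

But $\Sigma_{0,jk}=0$ and $|Z_{jk}|=1$, so $|M_{jk}|\geq\lambda/2$ by (9). This is a contradiction. Summing over $j$, we obtain

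$$|V|\leq k_0+6\|\Delta_{\mathcal A^c}\|_1/\lambda.\tag{14}$$

*Step 2: control of the non-convex term.* The matrix $P=\Sigma-\Sigma D\Sigma$ has zero diagonal. By (13) and (9),

$$\begin{aligned}
J&=\langle\Sigma_0-S-\lambda Z,\Delta\rangle-\epsilon\langle\Sigma,\Delta\rangle+\epsilon\langle P,K-K_0\rangle\\
&\leq\tfrac32\lambda\|\Delta_{\mathcal A}\|_1-\tfrac12\lambda\|\Delta_{\mathcal A^c}\|_1+\epsilon\|\Delta\|_1+\epsilon\langle P,K-K_0\rangle.
\end{aligned}\tag{15}$$

We have $d_j=1$ outside $V$, and $\sum_{j\in V}d_j=\mathbf 1'(\Sigma_{VV}\circ\Sigma_{VV})^{-1}\mathbf 1\geq0$. By (2),

$$\langle P,K\rangle=\|I-A\|_2^2=q-\operatorname{tr}D\leq|V|.$$

Let $N=\Sigma^{1/2}\{(K_0)_{V_0V_0}\oplus0\}\Sigma^{1/2}$. Since $P$ has zero diagonal,

$$-\langle P,K_0\rangle=-\langle I-A,N\rangle\leq\tfrac12|V|+\tfrac12\|N\|_2^2.$$

The nonzero eigenvalues $\nu_i$ of $N$ are those of the $V_0\times V_0$ principal submatrix of $Y=K_0^{1/2}\Sigma K_0^{1/2}$. There are at most $k_0$ of them, and each is at most $Lk_0$. We can write $\nu_i=y_i'Yy_i$ with orthonormal vectors $y_i$. As $\psi$ is convex and nonnegative, Jensen's inequality gives $\sum\psi(\nu_i)\leq\operatorname{tr}\psi(Y)=J$.

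The identity $\nu^2=(\nu+2)\psi(\nu)+3-2/\nu$ now yields $\|N\|_2^2\leq3k_0+3Lk_0J$. Combining these bounds with (14),

$$\langle P,K-K_0\rangle\leq3k_0+9\|\Delta_{\mathcal A^c}\|_1/\lambda+\tfrac32Lk_0J.$$

Insert this in (15), and use $\epsilon\leq\lambda^2/40\leq\lambda/160$ and $\epsilon Lk_0\leq1/640$. We get

$$0.99\,J+\frac\lambda4\|\Delta_{\mathcal A^c}\|_1\leq1.51\,\lambda\sqrt{k_0}\,\|\Delta\|_2+0.075\,k_0\lambda^2.\tag{16}$$

*Step 3: error bounds.* Put $r=L\lambda\sqrt{k_0}\leq1/4$. By (8), $\|\Delta\|_2\leq L(J+\sqrt{2J})$. So (16) implies

$$0.6\,J\leq2.2\,r\sqrt J+0.075\,r^2,$$

and hence $\sqrt J\leq4r\leq1$. Using (8) again,

$$\|K-K_0\|_2\leq4\sqrt3\,Lr\leq7L^2\lambda\sqrt{k_0}.$$

Thus $\|\Delta_{\mathcal A}\|_1\leq7L^2\lambda k_0$, while (16) gives $\|\Delta_{\mathcal A^c}\|_1\leq43L^2\lambda k_0$. This proves both error bounds.

*Step 4: uniqueness.* By (14), every stationary point has at most $259L^2k_0\leq17/\lambda^2$ nonzero rows. Any two stationary points are therefore supported on a common set $U\times U$, with $2\leq|U|\leq34/\lambda^2$. On parameters with this support, the loss equals the $|U|$-dimensional loss with data $S_{UU}$, up to a constant. Moreover,

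$$\epsilon\big(1+\sqrt{|U|/2}\big)\leq\frac{\lambda^2+\sqrt{17}\,\lambda}{40}<1,$$

so that $|U|<q(c)$. Both points are stationary for the restricted criterion, and Theorem 1 shows that they coincide. $\square$
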